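# A Short Convergence Proof for Two-Timescale Gradient Descent in Bilevel Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a graph with a functional prior leads to a bilevel program whose lower level is an equilibrium condition. Zhang, Liu, Wai and So proved that two-timescale gradient descent (TTGD) reaches a stationary point of this program at the rate $\mathcal O(1/K)$. This note gives a short, self-contained proof of their theorem under the same assumptions and step sizes. We measure the whole sequence of tracking errors in one Euclidean norm. A triangle inequality bounds this norm by that of the upper-level steps, and the usual analysis of projected gradient descent then applies. No Lyapunov function, Young's inequality, unrolled recursion or lemma on coupled sequences is needed.

**Index Terms:** graph topology learning, bilevel optimization, convergence analysis

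## I. Introduction

A functional prior scores a candidate graph by the equilibrium that the graph induces. Graph learning with such a prior is therefore a bilevel problem. The works [1], [2] tackled it with TTGD, which alternates one fixed point step for the equilibrium with one projected gradient step for the graph. The main theorem of [1] states that the smallest squared stationarity residual among the first $K$ iterates is $\mathcal O(1/K)$.

The difficulty is a feedback loop. Each graph update moves the equilibrium, and the resulting tracking error corrupts the next graph update. The closest existing analyses handle this loop by bounding a *squared* error at *each iteration*.

For example, the work [1] follows [3]. It derives two coupled recursions through two uses of Young's inequality, one with a tuned parameter, and then invokes [3, Lemma 3.6]. In a related setting, the work [4] combines such recursions through a weighted Lyapunov function. This avoids the lemma, but keeps the squared recursion and the tuning. The works [5], [6] start from the unsquared tracking recursion, as we do. They then use auxiliary lemmas to turn it into a bound on the squared gradient error at each iteration.

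This note shows that the conversion to squared errors can be skipped. Our contributions are:

- We prove [1, Theorem 1], with an explicit constant, by taking the norm of the unsquared recursion over the whole trajectory. The feedback loop reduces to one quadratic inequality in one unknown, with no weight or splitting parameter to choose.
- Our argument accepts any valid Lipschitz constants. Their existence follows from smoothness and compactness, so none has to be computed.

We remark that the one-step estimates below are standard and appear in some form in [1], [3]–[6]. Comparing norms of whole signals around a loop is the classical small-gain idea [7], which was used for distributed gradient methods in [8], [9]. In bilevel optimization, the works [10], [11] applied small-gain theorems to obtain stability and linear convergence. Our part is to observe that an elementary form of this idea gives the nonconvex, constrained theorem of [1] on its full range of step sizes. The proof invokes no result from these works.

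**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. Partial Jacobians are denoted by $\mathsf J_y$ and $\mathsf J_S$. A map is *smooth* if it is $C^\infty$ on an open set containing its domain.

## II. Preliminaries

Besides Banach's fixed point theorem and the implicit function theorem, we use two textbook facts about a closed convex set $\mathcal S$.

**Projection.** The map $\mathsf{Proj}_{\mathcal S}$ is $1$-Lipschitz. If $S\in\mathcal S$ and $S'=\mathsf{Proj}_{\mathcal S}(S-\gamma H)$, then the optimality condition $\langle S-\gamma H-S',\,S-S'\rangle\le0$ reads
$$\gamma\langle H,S'-S\rangle\le-\|S'-S\|^2. \tag{1}$$

**Descent Inequality.** If $\nabla\ell$ is $L_\ell$-Lipschitz on $\mathcal S$, then integrating along the segment between $S,S'\in\mathcal S$ gives
$$\ell(S')-\ell(S)\le\langle\nabla\ell(S),S'-S\rangle+\tfrac{L_\ell}{2}\|S'-S\|^2. \tag{2}$$

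## III. Problem Formulation

Let $\mathcal S\subseteq\mathbb R^{N\times N}$ be the set of admissible graphs and $\mathcal Y\subseteq\mathbb R^N$ the set of network states. The problem studied in [1] is
$$\min_{S\in\mathcal S}\ \ell(S):=\Phi(S;y^\star(S)),$$
where $y^\star(S)\in\mathcal Y$ solves the equilibrium equation $\mathsf Y(y;S)=0$. The implicit gradient at a pair $(S,y)$ is
$$\widehat\nabla\Phi(S;y):=\nabla_S\Phi(S;y)-\mathsf J_S\mathsf Y(y;S)^\top\,\mathsf J_y\mathsf Y(y;S)^{-\top}\,\nabla_y\Phi(S;y). \tag{3}$$

The assumptions are those of [1].

**H1.** $\mathcal S$ is compact and convex.

**H2.** $\mathsf F(y;S):=y-\mathsf Y(y;S)$ lies in $\mathcal Y$ whenever $S\in\mathcal S$ and $y\in\mathcal Y$.

**H3.** For some $\mu\in(0,1)$ and all $S\in\mathcal S$, $y,y'\in\mathcal Y$,
$$\langle\mathsf Y(y;S)-\mathsf Y(y';S),\,y-y'\rangle\ge(1-\mu)\|y-y'\|^2,$$
$$\|\mathsf Y(y;S)-\mathsf Y(y';S)\|\le(1+\mu)\|y-y'\|.$$

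**H4.** $\Phi$ is smooth.

**H5.** $\mathsf Y$ is smooth.

In [1], H4 and H5 also list Lipschitz bounds on $\nabla\Phi$ and $\mathsf J\mathsf Y$, which we do not need.

We spell out two conventions that [1] uses implicitly. First, $\mathcal Y$ is convex and closed. Convexity keeps the iterates in $\mathcal Y$, and without closedness $y^\star$ need not exist (take $\mathcal Y=(0,1)$ and $\mathsf Y(y;S)=y/2$).

Second, (3) is defined on $\mathcal S\times\mathcal Y$, that is, $\mathsf J_y\mathsf Y$ is invertible there. This is automatic if $\mathcal Y$ has nonempty interior, as the orthants and boxes in [1] do. Indeed, taking $y'=y+tv$ and $t\to0$ in H3 gives $v^\top\mathsf J_y\mathsf Y(y;S)v\ge(1-\mu)\|v\|^2$ at interior points, and hence on all of $\mathcal Y$ by continuity.

## IV. TTGD Algorithm

Write $\mathsf F_\alpha(y;S):=y-\alpha\mathsf Y(y;S)$. Starting from $S^0\in\mathcal S$ and $y^0\in\mathcal Y$, TTGD computes
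$$y^{k+1}=\mathsf F_\alpha(y^k;S^k),\qquad S^{k+1}=\mathsf{Proj}_{\mathcal S}\big(S^k-\gamma\widehat\nabla\Phi(S^k;y^{k+1})\big).$$

### A. Convergence Analysis

Stationarity is measured by
$$\mathsf G_\gamma(S):=\gamma^{-2}\big\|S-\mathsf{Proj}_{\mathcal S}(S-\gamma\nabla\ell(S))\big\|^2 .$$
Throughout, we take the lower-level step size $\alpha$ of [1] and abbreviate
$$\alpha:=\frac{1-\mu}{(1+\mu)^2}\in(0,1),\qquad \rho:=\frac{\alpha(1-\mu)}{2}\in\big(0,\tfrac12\big).$$

Let $L_y$ and $L_\ell$ be any Lipschitz constants of $y^\star$ and $\nabla\ell$ on $\mathcal S$. With $D$ the diameter of $\mathcal S$, set
$$e_0:=\|y^1-y^\star(S^0)\|,\qquad R:=\max\{e_0,\ (\rho^{-1}-1)L_yD\},\qquad B:=R+\max_{S\in\mathcal S}\|y^\star(S)\|.$$
Let $L_{\widehat\Phi}$ be any Lipschitz constant of $\widehat\nabla\Phi$ on $\mathcal S\times\{y\in\mathcal Y:\|y\|\le B\}$. These quantities exist by Proposition 1 in the Appendix, and none depends on $\gamma$. Finally, let $\Delta:=\ell(S^0)-\min_{\mathcal S}\ell$.

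**Theorem 1** (cf. [1, Theorem 1])**.** *Assume H1 to H5, and let*
$$0<\gamma\le\min\left\{\frac{3}{4L_\ell},\ \frac{\alpha(1-\mu)}{4L_{\widehat\Phi}L_y}\right\}.$$
*Then every $K\ge1$ satisfies*
$$\min_{k=1,\dots,K}\mathsf G_\gamma(S^k)\le\frac1K\sum_{k=0}^{K}\mathsf G_\gamma(S^k)\le\frac1K\left(\sqrt{\frac{18\Delta}{\gamma}}+\frac{13L_{\widehat\Phi}\,e_0}{\rho}\right)^2 .$$

*Proof sketch.* Let $\mathbf d$ be the vector of upper-level step lengths. Over the whole run, the projected steps lower $\gamma\ell$ by at least $\frac58\|\mathbf d\|^2$, while the gradient errors raise it by at most $\frac12\|\mathbf d\|^2+\mathcal O(\|\mathbf d\|)$. Since $\frac58>\frac12$ and $\ell$ is bounded below, $\|\mathbf d\|$ is bounded uniformly in $K$. The residuals inherit this bound. The Appendix contains the complete proof. $\square$

**Remark 1.** Every step size allowed in [1] is covered. The constants there are Lipschitz constants of the same three maps, with $L_{\widehat\Phi}$ taken for the radius
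$$\widetilde B+\sqrt{e_0^2+\rho^{-1}(\rho^{-1}-1)L_y^2D^2},\qquad \widetilde B\ge\max_{S\in\mathcal S}\|y^\star(S)\|.$$
This radius is at least $B$, so those constants are a valid choice in Theorem 1.

**Remark 2.** The numbers $\frac58$ and $\frac12$ stand for $1-\gamma L_\ell/2$ and $\gamma L_{\widehat\Phi}L_y/\rho$. The same proof therefore gives the rate $\mathcal O(1/K)$, with a different constant, on the larger range $\gamma\,(L_\ell/2+L_{\widehat\Phi}L_y/\rho)<1$.

## V. Conclusions

The convergence theorem for TTGD follows from the standard analysis of projected gradient descent and one triangle inequality over the trajectory. Like [1], the argument relies on a contractive lower-level update, so it does not cover dynamics with several equilibria.

## Appendix: Proof of Theorem 1

### A. Consequences of H1 to H5

**Proposition 1.** *Assume H1 to H5.*

**(S1)** *For each $S\in\mathcal S$, the map $\mathsf F_\alpha(\cdot;S)$ sends $\mathcal Y$ into itself and is $(1-\rho)$-Lipschitz. Its fixed point $y^\star(S)$ is the unique zero of $\mathsf Y(\cdot;S)$ in $\mathcal Y$.*

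**(S2)** *We have $\nabla\ell(S)=\widehat\nabla\Phi(S;y^\star(S))$. The maps $y^\star$ and $\nabla\ell$ are Lipschitz on $\mathcal S$, and $\widehat\nabla\Phi$ is Lipschitz on compact subsets of $\mathcal S\times\mathcal Y$.*

*Proof.* **(S1).** The map $\mathsf F_\alpha(y;S)=(1-\alpha)y+\alpha\mathsf F(y;S)$ preserves $\mathcal Y$ by H2 and convexity. Expanding the square and using H3,
$$\|\mathsf F_\alpha(y;S)-\mathsf F_\alpha(y';S)\|^2\le\big(1-2\alpha(1-\mu)+\alpha^2(1+\mu)^2\big)\|y-y'\|^2 .$$
The factor equals $1-2\rho\le(1-\rho)^2$, so Banach's theorem applies. The fixed points of $\mathsf F_\alpha(\cdot;S)$ are exactly the zeros of $\mathsf Y(\cdot;S)$.

**(S2).** The map $y^\star$ is continuous, since H3 and the Cauchy–Schwarz inequality give
$$(1-\mu)\|y^\star(S)-y^\star(S')\|\le\|\mathsf Y(y^\star(S);S')\|\to0\qquad\text{as }S'\to S\text{ in }\mathcal S.$$
By the implicit function theorem, the zeros of $\mathsf Y$ near $(y^\star(S);S)$ form the graph of a smooth map on an open neighborhood of $S$, with Jacobian $-(\mathsf J_y\mathsf Y)^{-1}\mathsf J_S\mathsf Y$. By continuity, $y^\star$ agrees with this map near $S$. This local extension gives $\nabla\ell$ its meaning at boundary points of $\mathcal S$, and the chain rule yields $\nabla\ell(S)=\widehat\nabla\Phi(S;y^\star(S))$.

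Thus $y^\star$, $\nabla\ell$ and, by (3), $\widehat\nabla\Phi$ agree locally with smooth maps. They are therefore locally Lipschitz, and hence Lipschitz on compact sets. $\blacksquare$

### B. Main Argument

Write $L:=L_{\widehat\Phi}$. The step size condition says that $\gamma L_\ell\le\frac34$ and $\gamma LL_y\le\frac\rho2$. Put
$$d_k:=\|S^{k+1}-S^k\|,\qquad e_k:=\|y^{k+1}-y^\star(S^k)\|.$$
Fix $K$, and let $\mathbf d:=(d_0,\dots,d_K)$ and $\mathbf e:=(e_0,\dots,e_K)$.

**Lower Level.** By (S1) and the Lipschitz continuity of $y^\star$,
$$e_{k+1}\le(1-\rho)\|y^{k+1}-y^\star(S^{k+1})\|\le(1-\rho)(e_k+L_yd_k). \tag{4}$$
Since $e_0\le R$ and $(1-\rho)L_yd_k\le\rho R$, induction gives $e_k\le R$ for all $k$. Hence $\|y^{k+1}\|\le B$, and (S2) gives
$$\|\widehat\nabla\Phi(S^k;y^{k+1})-\nabla\ell(S^k)\|\le Le_k. \tag{5}$$

Now read (4) as an entrywise inequality between nonnegative vectors:
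$$\mathbf e\le(e_0,0,\dots,0)+(1-\rho)\,(0,e_0,\dots,e_{K-1})+L_y\,(0,d_0,\dots,d_{K-1}).$$
The triangle inequality gives $\|\mathbf e\|\le e_0+(1-\rho)\|\mathbf e\|+L_y\|\mathbf d\|$. Rearranging and multiplying by $\gamma L/\rho$, we obtain
$$\gamma L\|\mathbf e\|\le c+\tfrac12\|\mathbf d\|,\qquad c:=\gamma Le_0/\rho. \tag{6}$$

**Upper Level.** Apply (2) to $S^k$ and $S^{k+1}$, replace $\nabla\ell(S^k)$ by $\widehat\nabla\Phi(S^k;y^{k+1})$ using (5), and then use (1). This gives
$$\gamma\big(\ell(S^{k+1})-\ell(S^k)\big)\le-d_k^2+\gamma Le_kd_k+\tfrac38d_k^2 .$$
Sum over $k=0,\dots,K$. By the Cauchy–Schwarz inequality and (6),
$$\tfrac58\|\mathbf d\|^2\le\gamma\Delta+\gamma L\|\mathbf e\|\,\|\mathbf d\|\le\gamma\Delta+c\|\mathbf d\|+\tfrac12\|\mathbf d\|^2 .$$
Thus $\|\mathbf d\|\,(\|\mathbf d\|-8c)\le8\gamma\Delta$, which forces
$$\|\mathbf d\|\le8c+\sqrt{8\gamma\Delta}. \tag{7}$$

**Stationarity.** The projection is $1$-Lipschitz, so by (5) the point $\mathsf{Proj}_{\mathcal S}(S^k-\gamma\nabla\ell(S^k))$ lies within $\gamma Le_k$ of $S^{k+1}$. Hence $\gamma\,\mathsf G_\gamma(S^k)^{1/2}\le d_k+\gamma Le_k$. Taking the Euclidean norm over $k$ and using (6) and (7),
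$$\gamma\Big(\sum_{k=0}^K\mathsf G_\gamma(S^k)\Big)^{1/2}\le\|\mathbf d\|+\gamma L\|\mathbf e\|\le\tfrac32\|\mathbf d\|+c\le\sqrt{18\gamma\Delta}+13c .$$
Dividing by $\gamma$ and squaring gives the second inequality of Theorem 1. The first holds because a minimum is at most an average and $\mathsf G_\gamma(S^0)\ge0$. $\blacksquare$

## References

[1] C. Zhang, S. Liu, H.-T. Wai, and A. M.-C. So, "Learning graph topology with functional priors via bilevel optimization," arXiv:2606.13885, 2026.

[2] C. Zhang, S. Liu, H.-T. Wai, and A. M.-C. So, "Network games induced prior for graph topology learning," arXiv:2410.24095, 2024.

[3] M. Hong, H.-T. Wai, Z. Wang, and Z. Yang, "A two-timescale stochastic algorithm framework for bilevel optimization: Complexity analysis and application to actor-critic," *SIAM J. Optim.*, vol. 33, no. 1, 2023.

[4] T. Chen, Y. Sun, and W. Yin, "Tighter analysis of alternating stochastic gradient method for stochastic nested problems," arXiv:2106.13781, 2021.

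[5] N. Dizon and T. Valkonen, "Differential estimates for fast first-order multilevel nonconvex optimisation," arXiv:2412.01481, 2024.

[6] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye, "Sharper analysis of single-loop methods for bilevel optimization," arXiv:2607.10263, 2026.

[7] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, no. 2, 1966.

[8] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE Conf. Decision and Control*, 2015.

[9] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[10] T. Cunis and I. Kolmanovsky, "Input-to-state stability of a bilevel proximal gradient descent algorithm," arXiv:2211.10798, 2022.

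[11] J. Li, S. Pu, J. Chen, and J. Wu, "Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem," arXiv:2412.00659, 2024.
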